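\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\hq}{\hat q}
\newcommand{\hS}{\hat S}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\law}{law}

\title{Bayes optimal learning of attention-indexed models\\ with growing sequence length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes-optimal error of attention-indexed models was predicted by the replica method for a fixed number $T$ of Gaussian tokens in large dimension $d$. We prove the replica formula for the mutual information for every length $T=o(d)$ and any fixed number of attention matrices. We assume a bounded, concentrated prior, an approximately Lipschitz output with Gaussian noise, and convergence of the two potentials in the formula, which always holds along subsequences. The optimal errors follow under generic, arbitrarily weak side information. For a single layer we also solve the noiseless problems, without side information. For softmax attention with Wishart weights we obtain the exact estimation error and recovery threshold whenever $2\le T=o(d)$, and show that this formula fails when $T/d\to\gamma\in(0,1)$. For hardmax attention with rotationally invariant weights, when $T$ and the number $n$ of sequences both diverge, learning takes place at $n\asymp d^2/(T\log T)$, and the optimal error is that of Gaussian matrix denoising.
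\end{abstract}

\section{Introduction}

An attention layer compares all pairs of tokens in its input, so one long sequence says much more about its weights than one short sequence. It is natural to ask how length can be traded against the number of training sequences. Solvable high-dimensional models can answer such questions with exact constants. For attention matrices of extensive rank, however, the available learning curves keep the length fixed as the dimension grows.

\paragraph{The attention-indexed model (AIM).}
Boncoraglio, Troiani, Erba and Zdeborov\'a \cite{BTEZ} consider tokens $x_1,\dots,x_T\in\R^d$ and unknown symmetric matrices $S_1,\dots,S_L$. The label is a function of the attention indices
\begin{equation}\label{eq:h}
h_{ab}(S_\ell)=\frac{x_a^\top S_\ell\,x_b-\delta_{ab}\Tr S_\ell}{\sqrt d}.
\end{equation}
Deep and multi-head tied attention have this form. Their main result is a replica formula for the Bayes-optimal error with $n\asymp d^2$ sequences and fixed $T$. The derivation is heuristic. They also state, without derivation, that their rescaled softmax curves persist for $T\ll d$. They evaluate the hardmax case for $T=2$.

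\paragraph{Long sequences.}
When $T$ grows, a sequence supplies about $T^2/2$ dependent measurements, and $n\asymp d^2/T^2$ may diverge arbitrarily slowly. The Gaussian approximation behind the replica computation is then in doubt. Already for $S=I$, the matrix \eqref{eq:h} is close to Gaussian in total variation only if $T\ll d^{1/3}$ \cite{BDER}.

Our proof rests on the following observation. To decouple the entry $h_{ab}$ from the rest of its sequence, it is enough to reveal noisy copies of the vectors $S_\ell x_c$ for $c\ne a,b$. This costs $O(Td)$ nats. That is negligible on the scale $d^2$ exactly when $T=o(d)$.

\paragraph{Our contributions.}
\begin{itemize}
\item Theorem~\ref{thm:main} proves the replica formula for every $T=o(d)$ and every fixed $L$, for noisy outputs, under Assumptions (P) and (G) below. It gives the estimation and generalization errors under generic, arbitrarily weak side information. As in \cite{BTEZ}, the formula is expressed through a limiting prior potential, which we do not evaluate for $L>1$.
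\item Theorem~\ref{thm:hard} gives the optimal estimation error of one noiseless hardmax layer with rotationally invariant weights, when $n,T\to\infty$. Here $T$ may be much larger than $d$.
\item Theorem~\ref{thm:soft} gives the optimal estimation error and recovery threshold of one noiseless softmax layer with Wishart weights, for all $2\le T=o(d)$. It includes uniqueness of the solution of the state equation. Proposition~\ref{prop:sharp} shows that this range of lengths is optimal.
\end{itemize}
All of these results are information-theoretic. We make no claim about efficient algorithms.

\paragraph{Further related work.}
The closest rigorous result is that of Xu, Maillard, Zdeborov\'a and Krzakala \cite{XMZK}. It covers $T=L=1$ with output noise, building on \cite{BKMMZ} and confirming predictions of \cite{MTMKZ}. Later studies of AIMs treat empirical risk minimization \cite{BETXKZ} and training dynamics \cite{XSZK}, both at fixed length. Finite-rank models are analysed in \cite{Aubin,Troiani}. Recent work on Gaussian equivalence for attention \cite{HK} and on long contexts \cite{Bruno} concerns the forward pass rather than inference of the weights.

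We add one sample at a time and compute its information from a conditional central limit theorem, following Reeves and Pfister \cite{RP}. We then identify the limit through a Hamilton--Jacobi equation, an approach due to Mourrat; see \cite{DM}, and \cite{CX} for generalized linear models. Lemma~\ref{lem:HJ} is a relative of the convex selection principle of Chen, Mourrat and Xia \cite[Theorem 3.21]{DM}. It assumes neither joint convexity nor a differentiable initial condition. The softmax proof also uses exponential weights \cite{Catoni} and Malliavin's integration by parts.

\section{Setting}

For symmetric $d\times d$ matrices put $\langle A,B\rangle=\Tr(AB)/d$ and $\|A\|^2=\langle A,A\rangle$. For $L$-tuples we sum over the components and write $\Gram(A)=(\langle A_\ell,A_k\rangle)_{\ell k}$. Euclidean norms are written $|\cdot|$. Set
\[
N=d^2/2,\qquad m=T(T+1)/2 .
\]
A sequence $X$ consists of $T=T_d$ independent $\cN(0,I_d)$ tokens. We identify the matrix $h(A)$ with the vector in $\R^m$ whose coordinates $h_i(A)$ are $h_{ab}(A)$ for $a<b$ and $h_{aa}(A)/\sqrt2$. Then $\E\,h_i(A)h_j(B)=\delta_{ij}\langle A,B\rangle$. For the tuple $S=(S_1,\dots,S_L)$, each $h_i(S)$ lies in $\R^L$.

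The dataset $\cD_n$ contains $n$ independent sequences and their labels
\[
y^\mu=g(h^\mu(S))+z^\mu,\qquad z^\mu\sim\cN(0,I_p),\quad p=O(m).
\]
Any other positive noise level is obtained by rescaling $g=g_d$. The learner knows $g$ and the prior of $S$. We assume the following.

\begin{itemize}
\item[(P)] $\|S_\ell\|_\op\le K$ for a constant $K$, and $\Gram(S)\to Q\succ0$ in probability. Moreover $\sup_f\operatorname{Var}f(S)\to0$, where $f$ ranges over the $1$-Lipschitz functions for $\|\cdot\|$.
\item[(G)] For each $\varepsilon>0$ there are a constant $K_\varepsilon$ and $K_\varepsilon$-Lipschitz maps $g^\varepsilon=g_d^\varepsilon$ with $|g^\varepsilon(0)|^2\le K_\varepsilon m$ and $\limsup_d m^{-1}\E|g(h)-g^\varepsilon(h)|^2\le\varepsilon$. This is required for $h=h(S)$ and for $h$ with i.i.d.\ $\cN(0,Q)$ coordinates.
\end{itemize}
Appendix~\ref{app:ex} verifies (P) for independent, bounded, rotationally invariant matrices with non-degenerate limiting spectra. It verifies (G) for deep and multi-head softmax attention, with outputs scaled to have entries of order one.

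For an $L\times L$ matrix $\lambda\succeq0$, the side channel is
\[
Y_\lambda=\sqrt N\,\lambda^{1/2}S+\zeta ,
\]
where $\lambda^{1/2}$ acts on the layer index and $\zeta$ is standard Gaussian for $\langle\cdot,\cdot\rangle$. Equivalently, one observes $\lambda^{1/2}S$ in independent ${\rm GOE}(d)$ noise. With $h$ the indices of a new sequence $X$, the optimal errors are
\begin{gather*}
\cE(\lambda)=\E\Gram\big(S-\E[S\mid\cD_n,Y_\lambda]\big),\qquad \cE_{\rm est}=\Tr\cE(0),\\
\cE_{\rm gen}(\lambda)=\frac1m\E\big|g(h)-\E[g(h)\mid X,\cD_n,Y_\lambda]\big|^2 .
\end{gather*}

\section{Statistical limits for AIMs of growing length}

Write $[0,Q]=\{V:0\preceq V\preceq Q\}$. For $V\in[0,Q]$ let $h=\omega+\xi$, where all the coordinates $\omega_i\sim\cN(0,Q-V)$ and $\xi_i\sim\cN(0,V)$, $i\le m$, are independent. Define
\begin{gather*}
\iota_d(\hq)=\frac2N I(S;Y_{\hq}),\qquad
\Psi_d(V)=\frac2m I(h;g(h)+z\mid\omega),\\
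\Gamma_d(V)=\frac1m\E\big|g(h)-\E[g(h)\mid\omega]\big|^2 .
\end{gather*}

\begin{theorem}[Replica formula for $T=o(d)$]\label{thm:main}
Assume (P) and (G). Let $L$ be fixed, $T=o(d)$ and $nT(T+1)/d^2\to\alpha\in(0,\infty)$. Suppose that $\iota_d\to\iota$ and $\Psi_d\to\Psi$ pointwise; every subsequence has a further subsequence along which this holds.
\begin{enumerate}
\item[(i)] For every $\lambda\succeq0$, including $\lambda=0$,
\begin{equation}\label{eq:RS}
\lim_{d\to\infty}\frac4{d^2}I(S;\cD_n,Y_\lambda)
=\min_{V\in[0,Q]}\ \sup_{\hq\succeq0}\Big\{\iota(\hq)+\Tr[(\lambda-\hq)V]+\alpha\Psi(V)\Big\}.
\end{equation}
\item[(ii)] For almost every $\lambda\succ0$ the minimizer $V^*$ is unique. For every $\lambda\succ0$ at which it is unique,
\[
\cE(\lambda)\to V^*,\qquad \cE_{\rm gen}(\lambda)-\Gamma_d(V^*)\to0 .
\]
\item[(iii)] If the minimizer $V^*$ at $\lambda=0$ is unique, these two limits hold along some sequence $\lambda_d\to0$, and $\liminf\cE_{\rm est}\ge\Tr V^*$.
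\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In the notation of \cite{BTEZ}, with the noise included in the channel, we have $q=Q-V$, $\iota(\hq)=\Tr(Q\hq)-4I_{\rm in}(\hq)$ and $m\Psi_d(V)/2=I_{\rm out}(Q)-I_{\rm out}(q)$. For fixed $T$, formula \eqref{eq:RS} is therefore their free entropy up to an affine change, extremized in the order $\sup_q\inf_{\hq}$. In the generalization error, the optimal predictor is $\E[g(h)\mid\omega]$ rather than $g(\omega)$.

The side information in (ii) and (iii) cannot be dropped in general. If $g$ is even and the prior is symmetric, the posterior mean without it is zero for every $n$.

\section{Results for single-layer attention}

Now let $L=1$, with neither output noise nor side information. The prior is rotationally invariant, and its spectral distribution converges in probability to a law $\mu$ with $Q=\int x^2d\mu>0$. We assume that either $\|S\|_\op\le K$, or $S$ is the Wishart matrix
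\begin{equation}\label{eq:wishart}
S=WW^\top/\sqrt{rd},\qquad W\in\R^{d\times r}\text{ standard Gaussian},\qquad r/d\to\rho\in(0,\infty).
\end{equation}
We use the known solution of matrix denoising, see \cite[Theorem 4.3]{MTMKZ}, which rests on \cite{GZ}. Let $\mu_t$ be the density of the free convolution of $\mu$ with a semicircle law of variance $t$. Then $\iota_d\to\iota$, where
\begin{equation}\label{eq:denoise}
\begin{split}
\iota(\hq)&=\log\hq+\tfrac12+2\iint\log|x-x'|\,\mu_{1/\hq}(x)\mu_{1/\hq}(x')\,dx\,dx',\\
\mmse(\hq)&:=\iota'(\hq)=\frac1{\hq}-\frac{4\pi^2}{3\hq^2}\int\mu_{1/\hq}(x)^3dx .
\end{split}
\end{equation}

\paragraph{Hardmax target.}
The label is the map $y(a)=\arg\max_b h_{ab}(S)$.

\begin{theorem}[Hardmax attention]\label{thm:hard}
Suppose that $T\to\infty$, $n\to\infty$ and
\[
\frac{3\,nT\log T}{Q\,d^2}\to\tau\in(0,\infty).
\]
Then $\cE_{\rm est}\to\mmse(\tau)$.
\end{theorem}

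No fixed-point equation remains, and the only upper bound on the length is $T\log T=o(d^2)$. The factor $3$ comes from tying keys to queries. Half of the tokens belong to pairs that select each other, so a label contains only about $3T/4$ distinct pairs.

\paragraph{Softmax target.}
The label is $y=\sigma_\beta(h(S))$, the row-wise softmax at inverse temperature $\beta\in(0,\infty)$.

\begin{theorem}[Softmax attention]\label{thm:soft}
Take the prior \eqref{eq:wishart} and put $\alpha_c=1-(1-\rho)_+^2$. The map $\hq\mapsto\hq\mmse(\hq)$ is an increasing bijection from $(0,\infty)$ onto $(0,\alpha_c)$. If $2\le T=o(d)$ and $n(T^2+T-2)/d^2\to\alpha\in(0,\infty)$, then
\[
\cE_{\rm est}\to e(\alpha):=
\begin{cases}
\mmse(\hq),\ \text{ where }\hq\mmse(\hq)=\alpha,&\alpha<\alpha_c,\\
0,&\alpha\ge\alpha_c .
\end{cases}
\]
\end{theorem}

Length and number of sequences thus enter only through the product $n(T^2+T-2)$. This stops being true at proportional length.

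\begin{proposition}[The range $T=o(d)$ is optimal]\label{prop:sharp}
In the softmax model with prior \eqref{eq:wishart}, let $T/d\to\gamma\in(0,1)$ and $n=1$, so that $\alpha=\gamma^2$. For every $\rho$,
\[
\liminf\cE_{\rm est}\ge1-\gamma^2>e(\gamma^2).
\]
\end{proposition}

The three statements are proved in Appendix~\ref{app:one}.

\begin{thebibliography}{99}\small
\bibitem{BTEZ} F. Boncoraglio, E. Troiani, V. Erba, L. Zdeborov\'a. Bayes optimal learning of attention-indexed models. arXiv:2506.01582.
\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan, M. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms}, 2016.
\bibitem{XMZK} Y. Xu, A. Maillard, L. Zdeborov\'a, F. Krzakala. Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. arXiv:2503.14121.
\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019.
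\bibitem{MTMKZ} A. Maillard, E. Troiani, S. Martin, F. Krzakala, L. Zdeborov\'a. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. \emph{NeurIPS}, 2024.
\bibitem{BETXKZ} F. Boncoraglio, V. Erba, E. Troiani, Y. Xu, F. Krzakala, L. Zdeborov\'a. Single-head attention in high dimensions. arXiv:2509.24914.
\bibitem{XSZK} Y. Xu, M. Sagitova, L. Zdeborov\'a, F. Krzakala. High-dimensional learning dynamics of attention-indexed models. arXiv:2609.03858.
\bibitem{Aubin} B. Aubin et al. The committee machine: computational to statistical gaps in learning a two-layers neural network. \emph{NeurIPS}, 2018.
\bibitem{Troiani} E. Troiani et al. Fundamental limits of learning in sequence multi-index models and deep attention networks. arXiv:2502.00901.
\bibitem{HK} T. Hayase, R. Karakida. Gaussian equivalence for multi-head self-attention. arXiv:2610.10033.
\bibitem{Bruno} G. Bruno, S. Chen, Z. Lin, Y. Polyanskiy, P. Rigollet. Scaling limits of long-context transformers. arXiv:2605.08505.
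\bibitem{RP} G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{DM} T. Dominguez, J.-C. Mourrat. Statistical mechanics of mean-field disordered systems: a Hamilton--Jacobi approach. arXiv:2311.08976.
\bibitem{CX} H.-B. Chen, J. Xia. Free energy of multi-layer generalized linear models. arXiv:2108.12615.
\bibitem{Catoni} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
\bibitem{GZ} A. Guionnet, O. Zeitouni. Large deviations asymptotics for spherical integrals. \emph{J. Funct. Anal.}, 2002.
\bibitem{RPD} G. Reeves, H. Pfister, A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. \emph{ISIT}, 2018.
\bibitem{PW} Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inf. Theory}, 2016.
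\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{GAFA}, 1996.
\bibitem{Voi} D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory. I, \emph{Comm. Math. Phys.}, 1993; II, \emph{Invent. Math.}, 1994.
\bibitem{CW} A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 2001.
\end{thebibliography}

\appendix

\section{Notation and basic estimates}

Constants $c,C$ do not depend on $d$. We write $H$ for Shannon or differential entropy, $W_2$ for the Wasserstein distance, and $\|U\|_2^2=\E|U|^2$. Three standard facts are used throughout.
\begin{itemize}
\item[(F1)] For any law of $S$, the map $\lambda\mapsto\frac2NI(S;Y_\lambda)$ is concave, and its gradient is the error matrix \cite{RPD}. In particular it is at most $\Tr[\lambda\,\E\Gram(S-\E S)]$. This applies to posterior laws as well.
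\item[(F2)] If two observations are independent given $S$, conditioning on one reduces the information that the other carries about $S$. Independent channels $Y_\lambda,Y'_{\lambda'}$ are together equivalent to $Y_{\lambda+\lambda'}$.
\item[(F3)] Any fixed number of variables $h_i(A)$, with deterministic matrices of bounded operator norm, are asymptotically jointly Gaussian and have bounded moments, uniformly in the matrices. Indeed, a linear combination is a centred Gaussian quadratic form with bounded Frobenius norm and operator norm $O(d^{-1/2})$.
\end{itemize}

The next bound is a form of Wasserstein continuity of entropy, cf.\ \cite{PW}.

\begin{lemma}\label{lem:cont}
If $z$ is standard Gaussian and independent of $(U,U')$, then
\[
I(U';U'+z)-I(U;U+z)\le\|U\|_2\|U'-U\|_2+\tfrac12\|U'-U\|_2^2 .
\]
\end{lemma}
\begin{proof}
Let $e^{-\psi}$ be the density of $U+z$. Then $\nabla\psi(y)=y-\E[U\mid U+z=y]$ and $\nabla^2\psi\preceq I$. With $D=U'-U$,
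\[
H(U'+z)\le\E\psi(U'+z)\le H(U+z)+\E\big[(U-\E[U\mid U+z])\cdot D\big]+\tfrac12\|D\|_2^2 .
\]
Apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:gauss}
If $T=o(d)$, then $W_2^2\big(\law h(A),\cN(0,I_m\otimes\Gram A)\big)=o(m)$, uniformly over deterministic tuples with $\|A_\ell\|_\op\le K$.
\end{lemma}
\begin{proof}
By passing to subsequences we may assume that $T$ is constant or $T\to\infty$. The first case is (F3). In the second, the diagonal contributes $O(T)=o(m)$.

Given $x_1,\dots,x_{b-1}$, the vector $(h_{ab}(A_\ell))_{a<b,\ell}$ is Gaussian with covariance $C_b=(x_a^\top A_\ell A_kx_{a'}/d)$. Write it as $C_b^{1/2}\xi_b$, with $\xi_b$ standard Gaussian and independent of the past. Couple it to $\bar C_b^{1/2}\xi_b$, where $\bar C_b=I_{b-1}\otimes\Gram A$. The latter vectors are independent. Each entry of $C_b-\bar C_b$ has second moment $O(1/d)$. The Powers--St{\o}rmer inequality gives
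\[
\E\|C_b^{1/2}-\bar C_b^{1/2}\|_F^2\le\E\Tr|C_b-\bar C_b|\le\sqrt{LT}\,\E\|C_b-\bar C_b\|_F\le CT\sqrt{T/d}.
\]
Sum over $b$.
\end{proof}

\section{From self-attention to Assumptions (P) and (G)}\label{app:ex}

\paragraph{Priors.}
Let the $S_\ell$ be independent, rotationally invariant and bounded in operator norm, with limiting spectral laws that are not point masses. Up to $o(1)$ in $L^2$ for $\|\cdot\|$, we have $S_\ell=O_\ell\Lambda_\ell O_\ell^\top$ with $\Lambda_\ell$ deterministic and $O_\ell$ Haar on $SO(d)$. The Poincar\'e inequality on $SO(d)$ gives the variance condition. The limit $Q$ is the diagonal matrix of spectral variances plus the outer product of the spectral means, so $Q\succ0$.

\paragraph{Fixed length.}
Let $g$ be fixed, bounded and almost everywhere continuous. Approximate it by bounded Lipschitz maps in $L^2$ of the Gaussian law. Then (F3) gives (G).

\paragraph{One layer, $T\to\infty$.}
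The entries of $T\sigma_\beta(h(S_\ell))$ are $e^{\beta h_{ab}}/Z_a$ with $Z_a=T^{-1}\sum_be^{\beta h_{ab}}$. Exponential moments of $h_{ab}$ of any fixed order are bounded for large $d$. By Jensen's inequality, so are the negative moments of $Z_a$. The law of large numbers, given $S$ and $x_a$, yields $Z_a\to e^{\beta^2Q_{\ell\ell}/2}$. Each entry is therefore $e^{\beta h_{ab}-\beta^2Q_{\ell\ell}/2}+o(1)$ in $L^2$, and the same holds for Gaussian $h$. Truncating the exponential proves (G). Averages over heads inherit (G).

\paragraph{Deep attention, $T\to\infty$.}
For a fixed skip strength $s\ge0$, the network of \cite{BTEZ} is
\[
B_0=I,\qquad A_\ell=\sigma_\beta\big(B_{\ell-1}h(S_\ell)B_{\ell-1}^\top\big),\qquad B_\ell=(sI+A_\ell)B_{\ell-1}.
\]
We take $g=TA_L$. By the Hanson--Wright inequality and a net argument, outside an event of probability $O(T^{-2})$ we have $\max|h_{ab}(S_\ell)|\le C\sqrt{\log T}$ and $\|h(S_\ell)\|_\op\le C\sqrt T$. The same holds for Gaussian $h$.

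The rows of $B_\ell$ have bounded $\ell^1$ norm, so all logits are then $O(\sqrt{\log T})$. On such logits, $\sigma_\beta$ has entries at most $T^{-1+o(1)}$ and $T\sigma_\beta$ is $T^{o(1)}$-Lipschitz. It follows that $\|B_\ell-s^\ell I\|_F\le T^{o(1)}$, and then
\[
\big|g-T\sigma_\beta(s^{2L-2}h(S_L))\big|^2\le T^{1+o(1)}.
\]
The left side never exceeds $4T^3$, so its mean is $o(m)$. Thus (G) follows from the one-layer case. This also shows that, at this noise scale, $\Psi$ depends only on $V_{LL}$.

\section{Bayes optimal analysis: proof of Theorem~\ref{thm:main}}\label{app:main}

Define $F_d(t,\lambda)=\frac2NI(S;\cD_k,Y_\lambda)$ at $t=km/N$, and interpolate linearly in $t$. The mesh $m/N$ tends to zero. The $F_d$ are uniformly Lipschitz, by (F1) and because one label carries at most $\frac12\E|g|^2=O(m)$ nats. In particular the $\iota_d$ are equicontinuous.

Pass to a subsequence along which $F_d\to F$ locally uniformly on the cone $\mathcal C=[0,\infty)\times\{\lambda\succeq0\}$. Then $F(0,\cdot)=\iota$ and $F$ is concave in $\lambda$. By (F2), it has decreasing increments:
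\begin{equation}\label{eq:decr}
F(x+u+v)-F(x+u)\le F(x+v)-F(x),\qquad u,v\in\mathcal C .
\end{equation}

\subsection{Concentration of the free entropy}

Take $k=O(N/m)$ samples and finitely many side channels. Stack their outputs as $\mathbf y=\mathbf u(S)+\mathbf z$, where $\mathbf u$ depends on the inputs and $\mathbf z$ is standard Gaussian. With $\pi$ the prior, put
\[
\cL=-\log\int e^{-|\mathbf y-\mathbf u(S')|^2/2}\,\pi(dS')\ge0 .
\]

\begin{lemma}\label{lem:conc}
$\E|\cL-\E\cL|=o(N)$.
\end{lemma}
\begin{proof}
Let $\psi=\E[\cL\mid S,\zeta]$, where $\zeta$ is the noise of the side channels. Let $\cL^{(\mu)}$ be $\cL$ with sample $\mu$ removed. By Jensen's inequality, $\cL-\cL^{(\mu)}$ lies between $0$ and the average of $\frac12|y^\mu-g(h^\mu(S'))|^2$ over the posterior without sample $\mu$. In that average, $S'$ has marginal law $\pi$ and is independent of $X^\mu$. By (G), we can split $\cL-\cL^{(\mu)}$ into a term of $L^2$ norm at most $C_\varepsilon m$ and a term of $L^1$ norm at most $C\varepsilon m$.

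Given $(S,\zeta)$, reveal the samples one at a time. The $\mu$-th martingale difference of $\cL$ equals that of $\cL-\cL^{(\mu)}$. Therefore
\[
\E|\cL-\psi|\le C_\varepsilon m\sqrt k+C\varepsilon mk\le o(N)+C\varepsilon N .
\]

Next, $|\nabla_{\mathbf y}\cL|^2$ is at most the posterior mean of $|\mathbf y-\mathbf u(S')|^2$, which is at most $2\cL$ by the Gibbs variational formula. So $\sqrt{2\cL}$ is $1$-Lipschitz in $\mathbf y$. Define $\psi^\varepsilon$ by evaluating the same function $\cL$ at labels generated with $g^\varepsilon$. By Minkowski's inequality, $\|\sqrt\psi-\sqrt{\psi^\varepsilon}\|_2\le C\sqrt{\varepsilon N}$, and $\sqrt{\psi^\varepsilon}$ is $C_\varepsilon\sqrt N$-Lipschitz in $S$ and $1$-Lipschitz in $\zeta$. Assumption (P) and the Gaussian Poincar\'e inequality give $\operatorname{Var}\sqrt\psi=o(N)$. Since $\E\psi=O(N)$, we get $\E|\psi-\E\psi|=o(N)$.
\end{proof}

\subsection{The posterior law of a new sequence}

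Fix $t\ge0$ and $\lambda\succ0$ such that $F(t,\cdot)$ is differentiable at $\lambda$, with gradient $V$. Take any $k=k_d$ with $km/N\to t$, and put
\[
\cF=(\cD_k,Y_\lambda),\qquad\hS=\E[S\mid\cF],\qquad R=S-\hS .
\]
By (F1) and the convergence of gradients of concave functions, $\E\Gram(R)\to V$. In particular $V\in[0,Q]$.

\begin{lemma}\label{lem:overlap}
In probability, $\Gram(\hS)\to Q-V$ and $\Gram(R)\to V$. Let $U$ be any observation with $I(S;U\mid\cF)=o(N)$, and let $R^1,R^2$ be independent copies of $R$ given $(\cF,U)$. Then $\langle R^1_\ell,R^2_{\ell'}\rangle\to0$ in probability for all $\ell,\ell'$.
\end{lemma}
\begin{proof}
Let $Y'$ be a fresh side channel of strength $\varepsilon I$. By (F1) and the chain rule,
\[
\varepsilon\,\E\|S-\E[S\mid\cF,U]\|^2\ge\tfrac2NI(S;Y'\mid\cF,U)\ge F(t,\lambda+\varepsilon I)-F(t,\lambda)-o(1).
\]
Let $d\to\infty$ and then $\varepsilon\to0$. The error given $(\cF,U)$ is asymptotically at least $\Tr V$, which is the limit of the error given $\cF$. Hence
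\begin{equation}\label{eq:stable}
\E\|\E[S\mid\cF,U]-\hS\|^2\to0 .
\end{equation}
Let $\Sigma$ be the covariance operator of $S$ given $(\cF,U)$, and $v$ a top unit eigenvector. The variable $U'=\lfloor\langle v,S\rangle/\delta\rfloor$ takes $O(1/\delta)$ values, so \eqref{eq:stable} also holds for $(U,U')$. Thus $\E\|\Sigma\|_\op\le\delta^2+o(1)$ for every $\delta>0$, that is, $\E\|\Sigma\|_\op\to0$. Together with \eqref{eq:stable}, this proves the last claim. With $U$ trivial, it also gives $\langle R_\ell,\hS_{\ell'}\rangle\to0$.

Now let $Y'$ have strength $\varepsilon A$ with $A\succeq0$, and put $V_\cF=\E[\Gram(R)\mid\cF]$. Let $\cL,\cL'$ correspond to $\cF$ and $(\cF,Y')$. The information between $S$ and $Y'$ at a given value of $\cF$ is $\E[\cL'-\cL\mid\cF]$ minus a constant. By (F1) and Lemma~\ref{lem:conc},
\[
\varepsilon\Tr(AV_\cF)\ge F(t,\lambda+\varepsilon A)-F(t,\lambda)-o_\Prob(1).
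\]
So $\Tr(AV_\cF)\ge\Tr(AV)-o_\Prob(1)$. Since $V_\cF$ is bounded and $\E V_\cF\to V$, this forces $V_\cF\to V$ in probability. Hence $\Gram(\hS)=\E[\Gram(S)\mid\cF]-V_\cF\to Q-V$. Expanding $\Gram(\hS+R)$ gives $\Gram(R)\to V$.
\end{proof}

\begin{proposition}\label{prop:clt}
For a new sequence $X$,
\begin{align}
\E\,W_2^2\big(\law(h(S)\mid X,\cF),\ \cN(h(\hS),I_m\otimes V)\big)&=o(m),\label{eq:clt1}\\
W_2^2\big(\law h(\hS),\ \cN(0,I_m\otimes(Q-V))\big)&=o(m).\label{eq:clt2}
\end{align}
\end{proposition}
\begin{proof}
Lemmas~\ref{lem:gauss} and~\ref{lem:overlap} give \eqref{eq:clt2}. For \eqref{eq:clt1}, fix $\varepsilon>0$ and put $w_i=h_i(S)+\sqrt\varepsilon z_i$, with $z_i$ standard Gaussian in $\R^L$. Order the coordinates with the diagonal ones last. We claim that, uniformly in $i$,
\begin{equation}\label{eq:entry}
H(w_i\mid w_{<i},X,\cF)\ge\tfrac12\log\det\big(2\pi e(V+\varepsilon I)\big)-o(1).
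\end{equation}

\emph{Decoupling one entry.} Let $i=(a,b)$, possibly with $a=b$. Every earlier coordinate involves a token outside $\{a,b\}$. Let $U$ consist of
\begin{itemize}
\item the tokens $x_c$ and the vectors $u_{\ell c}=S_\ell x_c+\frac12\sqrt\varepsilon z'_{\ell c}$ for $c\notin\{a,b\}$, with fresh standard Gaussian $z'_{\ell c}$;
\item the $w_j$ whose tokens both lie outside $\{a,b\}$.
\end{itemize}
The Gaussian channel bound gives $I(S;U\mid\cF)\le C(Td+T^2)/\varepsilon=o(N)$. Also, $(x_a,x_b)$ is independent of $(S,\cF,U)$.

Let $\Omega$ be the event that the matrix formed by the one or two tokens in $\{a,b\}$ has operator norm at most $2\sqrt d$. Then $\Prob(\Omega)\to1$. The variables $x_a\cdot u_{\ell c}/\sqrt d$ and $x_b\cdot u_{\ell c}/\sqrt d$ equal $h_{ac}(S_\ell)$ and $h_{bc}(S_\ell)$ plus Gaussian noise. Given $X\in\Omega$, this noise has covariance at most $\varepsilon I$. By adding independent noise, we can therefore generate $w_{<i}$ from $(U,X)$. So on $\Omega$, replacing $w_{<i}$ by $U$ can only lower the conditional entropy in \eqref{eq:entry}. Off $\Omega$, that entropy is at least $H(\sqrt\varepsilon z_i)$.

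\emph{The decoupled entry is Gaussian.} By Lemma~\ref{lem:overlap} and (F3), $(h_i(R^1),h_i(R^2))$ converges in law to two independent $\cN(0,V)$ vectors. Hence the characteristic function of $h_i(R)$ given $(\cF,U,x_a,x_b)$ converges pointwise in $L^2$ to that of $\cN(0,V)$. Fourth moments are bounded, so the conditional law converges in mean-square $W_2$ distance. Lemma~\ref{lem:cont} now gives \eqref{eq:entry}. Up to relabelling tokens there are only two choices of $U$, which gives the uniformity.

\emph{Summing over entries.} We have $\E\,h_i(R)h_i(R)^\top=\E\Gram(R)\to V$. Summing \eqref{eq:entry} therefore yields
\[
\E\KL\big(\law(w\mid X,\cF)\,\big\|\,\cN(h(\hS),I_m\otimes(V+\varepsilon I))\big)=o(m).
\]
Talagrand's inequality \cite{Tal} states that $W_2^2\le2\|\Sigma\|_\op\KL$ for a Gaussian reference law of covariance $\Sigma$. So the mean-square $W_2$ distance between these laws is $o(m)$. Removing the noise from both changes $W_2$ by at most $2\sqrt{\varepsilon Lm}$. Let $\varepsilon\to0$.
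\end{proof}

By Proposition~\ref{prop:clt}, the random measure $\law(h(S)\mid X,\cF)$ can be coupled to $\cN(\omega,I_m\otimes V)$ at mean-square $W_2$ distance $o(m)$. Apply a Lipschitz $g$ to both. Lemma~\ref{lem:cont}, and the fact that standard deviation is $1$-Lipschitz for $W_2$, give
\begin{equation}\label{eq:incr}
\begin{split}
\tfrac2mI(S;y\mid X,\cF)&=\Psi_d(V)+o(1),\\
\tfrac1m\E\big|g(h(S))-\E[g(h(S))\mid X,\cF]\big|^2&=\Gamma_d(V)+o(1).
\end{split}
\end{equation}
Replacing $g$ by $g^\varepsilon$ changes each of these four quantities by $O(\sqrt\varepsilon)$, uniformly in $V$. So \eqref{eq:incr} holds under (G).

The first left side in \eqref{eq:incr} is $\partial_tF_d$. Fubini's theorem and dominated convergence now show that
\begin{equation}\label{eq:PDE}
\nabla_\lambda F\in[0,Q],\qquad\partial_tF=\Psi(\nabla_\lambda F)\qquad\text{almost everywhere.}
\end{equation}

\subsection{The output potential}

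Write $\omega_i=(Q-V)^{1/2}\eta_i$ and $\xi_i=V^{1/2}\eta_i'$ with $\eta,\eta'$ standard Gaussian. The same continuity estimates show that $\Psi_d$ and $\Gamma_d$ are equicontinuous on $[0,Q]$ for uniformly Lipschitz $g$. Under (G) they are asymptotically equicontinuous. This justifies the claim about subsequences in Theorem~\ref{thm:main}.

Suppose that $g$ is $K_0$-Lipschitz, and let $V\preceq V'$. Write $h=\omega'+\chi+\xi$, with independent terms of covariances $Q-V'$, $V'-V$ and $V$. Then
\[
0\le\Psi_d(V')-\Psi_d(V)=\tfrac2mI(\chi;y\mid\omega')\le\tfrac2mI(\chi;y\mid\omega',\xi)\le K_0^2\Tr(V'-V).
\]
So $\Psi$ is nondecreasing. Comparing nearby interior points $V,V'$ with $V+\|V-V'\|_\op I$ shows that it is Lipschitz.

Finally, split $\chi=\chi_1+\chi_2$ into i.i.d.\ parts. Independence gives $I(\chi_2;y\mid\omega')\le I(\chi_2;y\mid\omega',\chi_1)$, which is midpoint concavity on $[V,V']$. Thus $\Psi$ is concave along every segment with ordered endpoints. We do not need it to be concave in other directions.

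\subsection{Solving the Hamilton--Jacobi equation}

\begin{lemma}\label{lem:HJ}
Let $\Psi$ be Lipschitz and nondecreasing on $[0,Q]$, and concave along segments with ordered endpoints. Let $F$ be Lipschitz on $\mathcal C$, concave in $\lambda$, and satisfy \eqref{eq:decr} and \eqref{eq:PDE}. Then
\[
F(t,\lambda)=\min_{V\in[0,Q]}\{\iota^*(V)+\Tr(\lambda V)+t\Psi(V)\},
\]
where $\iota^*(V)=\sup_{\hq\succeq0}\{F(0,\hq)-\Tr(\hq V)\}$.
\end{lemma}
\begin{proof}
\emph{Step 1: $F$ is jointly concave.} By \eqref{eq:decr}, $\partial_u\partial_vF$ is a nonpositive distribution for $u,v\in\mathcal C$. The cone spans the whole space, so in its interior the Hessian of $F$ is a matrix-valued measure $M\,d\nu$, with $\nu\ge0$. Mollifying $\nabla_\lambda F$ in \eqref{eq:PDE} gives, for each direction $w$, the inequality of measures
\[
|\partial_w\partial_tF|\le{\rm Lip}(\Psi)\,|\partial_w\nabla_\lambda F|.
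\]
So at $\nu$-almost every point, $|(Mw)_t|\le{\rm Lip}(\Psi)|(Mw)_\lambda|$ for all $w$. Then $(Mw)_t=p\cdot(Mw)_\lambda$ for some $p$, which means $(1,-p)\in\ker M$. Every vector is a multiple of $(1,-p)$ plus a pure $\lambda$ direction, and $M$ is nonpositive on the latter. Hence $M\preceq0$.

\emph{Step 2: each supergradient $(s,V)$ at an interior point satisfies $V\in[0,Q]$ and $s\le\Psi(V)$.} We prove this for every concave $f$ on an open convex set that satisfies \eqref{eq:decr} and whose gradient lies in the compact graph $\{(\Psi(V),V)\}$ almost everywhere. By concavity, the gradient then lies in the graph wherever it exists. We use induction on the dimension of the superdifferential $\partial f(x)$.

The tangent function
\[
f_x(v)=\lim_{\delta\downarrow0}\frac{f(x+\delta v)-f(x)}\delta=\min_{p\in\partial f(x)}p\cdot v
\]
belongs to the same class, because gradients of concave functions converge. It is superadditive by concavity, and subadditive on $\mathcal C$ by \eqref{eq:decr}. So $f_x(u)=p_0\cdot u$ on $\mathcal C$, for some $p_0\in\partial f(x)$ that lies in the graph. Since $\mathcal C$ is self-dual, $p-p_0\in\mathcal C$ for every $p\in\partial f(x)$.

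If $p\ne p_0$, follow the ray from $p_0$ through $p$ to its last point $p_1$ in $\partial f(x)$. This point lies in a proper exposed face. Such a face equals $\partial f_x(v)$ for some $v$ and has smaller dimension, so the claim holds for $p_1$. Concavity of $\Psi$ along the ordered segment from $p_0$ to $p_1$ gives it for $p$.

\emph{Step 3: lower bound.} At an interior point of differentiability, with gradient $(\Psi(V),V)$, Step 1 gives
\[
F(0,\hq)\le F(t,\lambda)-t\Psi(V)+\Tr[(\hq-\lambda)V]\quad\text{for all }\hq\succeq0 .
\]
Thus $F$ is at least the stated minimum. This extends to all points by continuity.

\emph{Step 4: upper bound.} Fix $V$ with $\iota^*(V)<\infty$, and fix $t_1,\delta,\varepsilon>0$. The function
\[
F(t,\lambda)-\Tr(\lambda V)-t\Psi(V)-\frac\delta{t_1-t}+\varepsilon(\log\det\lambda-\Tr\lambda)
\]
attains its maximum on $[0,t_1)\times\{\lambda\succ0\}$. Suppose that this happens at $t>0$. By Step 2, the matrix $V'=V+\varepsilon I-\varepsilon\lambda^{-1}$ lies in $[0,Q]$, and $\Psi(V')\ge\Psi(V)+\delta/t_1^2$. But $V'\preceq V+\varepsilon I$, so this is impossible for small $\varepsilon$, by compactness and monotonicity. The maximum is therefore attained at $t=0$ and is at most $\iota^*(V)$. Let $\varepsilon\to0$ and then $\delta\to0$.
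\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For uniformly Lipschitz $g$, Lemma~\ref{lem:HJ} identifies every subsequential limit and proves (i). Under (G), apply this to $g^\varepsilon$ along a further subsequence. By Lemma~\ref{lem:cont}, used conditionally on the inputs, both sides of \eqref{eq:RS} change by $O(\sqrt\varepsilon)$. This proves (i) in general.

The right side of \eqref{eq:RS} is the minimum over a compact set of $\Tr(\lambda V)$ plus a lower semicontinuous function. It is concave in $\lambda$. It is differentiable exactly where the minimizer is unique, and its gradient there is $V^*$. Part (ii) now follows from $\E\Gram(R)\to V$ and \eqref{eq:incr}, with $k=n$.

For (iii), take $\lambda_j\to0$ at which (ii) applies. The corresponding minimizers converge to $V^*$ by lower semicontinuity. Conclude by a diagonal argument and the inequality $\cE(0)\succeq\cE(\lambda)$.
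\end{proof}

\section{The case of one layer}\label{app:one}

Since $\E\|S\|^4$ is bounded, conditioning the prior on a spectral event of probability $1-o(1)$ changes every estimation error by $o(1)$. Except in Sections~\ref{sec:lower} and~\ref{sec:sharp}, we may therefore assume that $\|S\|_\op\le K$ and $\|S\|^2=Q+o(1)$ hold surely. Then (P) holds.

\subsection{Hardmax output: proof of Theorem~\ref{thm:hard}}

Put $\Lambda=\sqrt{2\log T}$, $\theta=\Lambda/\sqrt Q$ and $\kappa=3T\log T/(4Q)$. Note that $T\le d^2$ for large $d$.

\begin{lemma}\label{lem:row}
Uniformly over fixed $S$ as above and fixed symmetric $B$ with $\|B\|_\op\le K$:
\begin{enumerate}
\item[(a)] $\E|h_{1,y(1)}(B)-\theta\langle S,B\rangle|=o(\Lambda)$;
\item[(b)] $\Prob(y(1)=1)\to0$ and $\Prob(y(y(1))=1)\to1/2$;
\item[(c)] the expected number of $a$ with $|y^{-1}(y(a))|>2T^{1/4}$ is $o(T)$.
\end{enumerate}
\end{lemma}
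\begin{proof}
Let $v=Sx_1/|Sx_1|$, and write $x_c=\xi_cv+x_c^\perp$ for $c\ge2$. Then $h_{1c}(S)=\sigma\xi_c$ with $\sigma=\|S\|+O_\Prob(d^{-1/2})$, while $h_{11}(S)=O_\Prob(1)$. With high probability, $y(1)$ is therefore $b=\arg\max_c\xi_c$, and $\xi_b=\Lambda+o_\Prob(1)$. The $x_c^\perp$ are independent of the $\xi_c$, so
\[
h_{1b}(B)=\xi_b\,x_1^\top Bv/\sqrt d+O_\Prob(1)=\theta\langle S,B\rangle+o_\Prob(\Lambda).
\]
Since $\E\max_ch_{1c}(B)^2=O(\Lambda^2)$, part (a) follows.

Next, $v^\top Sx_b=O_\Prob(\Lambda)$ and $h_{bb}(S)=O_\Prob(1)$. Uniformly in $c\notin\{1,b\}$,
\[
h_{bc}(S)=\sigma'\xi'_c+O_\Prob(\Lambda^2/\sqrt d),\qquad\sigma'=\|S\|+O_\Prob(\Lambda/\sqrt d).
\]
Here $\sigma'\xi_c'=x_c^\perp\cdot Sx_b/\sqrt d$, and the $\xi'_c$ are i.i.d.\ standard Gaussian given $x_1$, $\xi$ and $x_b$. The variable $\Lambda(\max\xi-\max\xi')$ converges to a difference of independent Gumbel variables, whose law is symmetric and continuous. Since $\Lambda^3/\sqrt d\to0$, part (b) follows.

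Let $u=\sqrt{7/8}\,\|S\|\Lambda$. Call $a$ regular if $h_{a,y(a)}(S)\ge u$ and row $y(a)$ has at most $T^{1/4}$ entries that are at least $u$. By the last display and Markov's inequality, row $b$ has at most $T^{1/8+o(1)}$ such entries with high probability. So the expected number of irregular tokens is $o(T)$. By symmetry of $h$, no token is selected by more than $T^{1/4}$ regular tokens. In a fibre of $y$ larger than $2T^{1/4}$, at least half of the tokens are therefore irregular. This proves (c).
\end{proof}

Let $A$ be the set of tokens that remain after deleting the fixed points of $y$ and the larger member of each $2$-cycle. Let $A'\subset A$ keep only those $a$ with $|y^{-1}(y(a))|\le2T^{1/4}$. Both sets are functions of $y$. Given $S$, both have expected size $(3/4+o(1))T$.

Let $\cF=(\cD_k,Y_\lambda)$, $\hS=\E[S\mid\cF]$, $q=\E\|\hS\|^2$ and $e_k=e_k(\lambda)=\E\|S-\hS\|^2$. Thus $e_k=Q-q+o(1)$. For the next sample $(X,y)$ we show that, uniformly in $k$ and $\lambda\ge0$,
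\begin{equation}\label{eq:hardincr}
e_k-C(e_k-e_{k+1})-o(1)\le\kappa^{-1}H(y\mid X,\cF)\le e_k+o(1).
\end{equation}

\emph{Upper bound.} Use $T\log4$ nats to record whether each token is a fixed point, the smaller or the larger member of a $2$-cycle, or none of these. The restriction of $y$ to $A$ then determines $y$. Encode $y(a)$, for $a\in A$, with probabilities proportional to $e^{\theta h_{ab}(\hS)}$ on $b\ne a$. This gives
\[
H(y\mid X,\cF)\le T\log4+\E\sum_{a\in A}\Big[\log\sum_{b\ne a}e^{\theta h_{ab}(\hS)}-\theta h_{a,y(a)}(\hS)\Big].
\]
Given $(x_a,\hS)$, the inner sum has mean at most $T\exp(\theta^2|\hS x_a|^2/2d)$. Its logarithm thus exceeds $\log T+\theta^2\|\hS\|^2/2$ by an amount whose positive part has mean $O(1)$. By Lemma~\ref{lem:row}(a), the bound is at most
\[
\tfrac34T\big(\log T+\theta^2q/2-\theta^2q\big)+o(\kappa)=\kappa(e_k+o(1)).
\]
Uniform coding gives, in the same way, $H(y)\le\kappa(Q+o(1))$.

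\emph{Lower bound.} Draw $S'$ from the posterior given $(\cF,X,y)$, and put $\mathcal G=(\cF,S,S',y)$. The tuples $(\cF,X,y,S')$ and $(\cF,X,y,S)$ have the same law. Hence
\begin{equation}\label{eq:DV}
I(X;\mathcal G)\le H(y)+I(X,y,S;S'\mid\cF)=H(y)+H(y\mid X,\cF).
\end{equation}
Let $B=S+S'-\hS$ and $f(X,\mathcal G)=\theta\sum_{a\in A'}h_{a,y(a)}(B)$. With $\tilde X$ an independent sequence, the Donsker--Varadhan inequality gives
\[
I(X;\mathcal G)\ge\E f(X,\mathcal G)-\E\log\E_{\tilde X}e^{f(\tilde X,\mathcal G)}.
\]
The contributions of $S$ and $S'$ to $\E f$ are equal, so Lemma~\ref{lem:row}(a) gives $\E f=2\kappa(2Q-q+o(1))$.

The edges $\{a,y(a)\}$, $a\in A'$, are distinct and are not loops. Their adjacency matrix has operator norm $O(T^{1/8})=O(d^{1/4})$. So $f(\cdot,\mathcal G)$ is a centred Gaussian quadratic form with operator norm $O(\theta d^{-1/4})=o(1)$ and variance $\theta^2|A'|\|B\|^2$. Its log-Laplace transform is $(\frac12+o(1))\theta^2|A'|\|B\|^2$. With $\hS^+=\E[S\mid\cF,X,y]$,
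\[
\E[\|B\|^2\mid\cF,X,y]=2Q-\|\hS\|^2+2\|\hS^+-\hS\|^2+o(1),
\]
and $\E\|\hS^+-\hS\|^2=e_k-e_{k+1}$. It follows that
\[
I(X;\mathcal G)\ge\kappa\big(2Q-q-C(e_k-e_{k+1})-o(1)\big).
\]
Together with \eqref{eq:DV}, this proves \eqref{eq:hardincr}.

\emph{Conclusion.} Put $\delta=2\kappa/N$, so that $n\delta\to\tau$ and $\delta\to0$. Define $F_d(k\delta,\lambda)=\frac2NI(S;\cD_k,Y_\lambda)$ and interpolate linearly. The error terms $e_k-e_{k+1}$ in \eqref{eq:hardincr} telescope, so
\[
F_d(t,\lambda)=\iota_d(\lambda)+\int_0^te_{\lfloor s/\delta\rfloor}(\lambda)\,ds+o(1),\qquad e_k(\lambda)=\partial_\lambda F_d(k\delta,\lambda).
\]
Every subsequential limit is Lipschitz and solves $\partial_tF=\partial_\lambda F$ in distributions. Hence $F(t,\lambda)=\iota(t+\lambda)$. At $\lambda=0$ the integral converges to $\iota(t)$ for all $t$, and its integrand is monotone. Therefore $e_n(0)\to\iota'(\tau)$. \qed

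\subsection{Softmax output: the state equation}\label{sec:state}

Let $p$ be the limiting spectral density of $\sqrt{\hq}\,S+{\rm GOE}(d)$. By \eqref{eq:denoise},
\[
\hq\mmse(\hq)=1-\Phi,\qquad\Phi=\frac{4\pi^2}3\int p^3 .
\]
We show that $\Phi$ is strictly increasing in $s=\sqrt{\rho/\hq}$.

Adding $R$-transforms shows that the Cauchy transform $G$ solves $x=1/G+G+\rho/(s-G)$. For $x$ in the upper half-plane this cubic has no real root. Inspection at infinity then shows that exactly one root lies in the lower half-plane. So for real $x$, we have $p(x)>0$ exactly when there is a root $G=u-iv$ with $v>0$, and then $v=\pi p(x)$.

Put $w=\rho/|s-G|^2$. The imaginary part of the equation gives $|G|^{-2}=1+w$. Therefore
\[
u=\frac s2+\frac1{2s}\Big(\frac1{1+w}-\frac\rho w\Big),\qquad v^2=\frac1{1+w}-u^2,\qquad x=2u+ws .
\]
These formulas give a bijection from $\{w>0:v^2>0\}$ onto $\{p>0\}$. The former set is relatively compact in $(0,\infty)$, locally uniformly in $s$. On it,
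\[
s\,\partial_wx=s^2+\frac{|s-G|^2}w-\frac{|G|^2}{1+w}>0,
\]
because $|G|^2<(s+|s-G|)^2\le(1+w)(s^2+|s-G|^2/w)$. Extend $v$ by zero, so that $v^3$ is $C^1$. Then $\Phi=\frac4{3\pi}\int v^3\,\partial_wx\,dw$. Using $\partial_su=1-u/s$ and $2s\,\partial_w(wu)=s^2+(1+w)^{-2}$, one checks that
\[
\partial_s(v^2)\,\partial_wx-\partial_w(v^2)\,\partial_sx=2v^2+w\,\partial_w(v^2).
\]
Two integrations by parts now give
\[
\partial_s\Phi=\frac4{3\pi}\int\big(3v^3+w\,\partial_w(v^3)\big)dw=\frac8{3\pi}\int v^3dw>0 .
\]

So $\hq\mmse(\hq)$ is continuous and strictly increasing, and it vanishes as $\hq\to0$. Its limit at infinity equals $\lim\iota(\hq)/\log\hq$. By \eqref{eq:denoise}, this is the free entropy dimension of $\mu$. Voiculescu \cite{Voi} showed that it equals $1-\sum_x\mu(\{x\})^2$, which here is $\alpha_c$. This proves the first assertion of Theorem~\ref{thm:soft}.

\subsection{Softmax output: reduction and upper bound}

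Two symmetric matrices have the same row-wise softmax exactly when they differ by a multiple of $\mathbf1\mathbf1^\top$. Let $O$ be a $T\times T$ orthogonal matrix with last row $\mathbf1^\top/\sqrt T$. Replacing $X$ by $OX$ preserves its law and replaces $h$ by $OhO^\top$. We may therefore assume that the label is $h'(S)\in\R^{m'}$, the vector of all coordinates of $h(S)$ except $(T,T)$. Here $m'=m-1$ and $nm'/N\to\alpha$.

First add noise of variance $\Delta>0$ to $h'$, and a side channel of strength $\lambda>0$. Theorem~\ref{thm:main} applies along subsequences, with output term $\alpha\log(1+V/\Delta)$. Let $V$ be a minimizer, and put $\hq=\lambda+\alpha/(\Delta+V)$. The logarithm lies below its tangent at $V$, so $V$ also minimizes $V'\mapsto\iota^*(V')+\hq V'$. Hence $V=\mmse(\hq)$, and
\[
(\hq-\lambda)\Delta+(1-\lambda/\hq)\,\hq\mmse(\hq)=\alpha .
\]
By Section~\ref{sec:state}, the left side is strictly increasing for $\hq\ge\lambda$. So the minimizer is unique. Call it $V(\alpha,\Delta,\lambda)$; it is the limiting error of this perturbed problem. The same equation gives
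\begin{equation}\label{eq:Vlim}
V(\alpha',\Delta,\lambda)\to e(\alpha)\quad\text{as }(\alpha',\Delta,\lambda)\to(\alpha,0,0).
\end{equation}

To remove the side channel we need a lower-tail estimate.

\begin{lemma}\label{lem:tail}
For $\|A\|_\op\le2K$ and fixed $\theta\in(0,1)$,
\[
-\log\E e^{-\theta|h'(A)|^2}\ge\theta m'\big(\|A\|^2-C\sqrt\theta-o(1)\big).
\]
\end{lemma}
\begin{proof}
We have $e^{-\theta|h'|^2}=\E_Ge^{i\sqrt\theta\Tr(Gh)}$, where $G$ is standard Gaussian for the Frobenius norm on the symmetric matrices with $G_{TT}=0$. Let $\gamma_j$ and $a_k$ be the eigenvalues of $G$ and $A$. Put $f(G)=\sum_j\min(\gamma_j^2,T/\sqrt\theta)$. Since $T=o(d)$,
\[
\big|\E_Xe^{i\sqrt\theta\Tr(Gh(A))}\big|=\prod_{j,k}(1+4\theta\gamma_j^2a_k^2/d)^{-1/4}\le e^{-(1-o(1))\theta\|A\|^2f(G)} .
\]
As $\E\Tr G^4\le CT^3$, we have $\E f\ge m'(1-C\sqrt\theta)$. Also, $f$ is $2T\theta^{-1/4}$-Lipschitz. Gaussian concentration gives $\log\E e^{-sf}\le-s\E f+2s^2T^2/\sqrt\theta$, and the lemma follows.
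\end{proof}

Set aside $n'=\lfloor\varepsilon n\rfloor$ noiseless samples, and call the others $\cD'$. Since $n\to\infty$, we have $n'/n\to\varepsilon$. Let $B_0=\E[S\mid\cD',Y_\lambda]$. Its error is at most $V((1-\varepsilon)\alpha,\Delta,\lambda)+o(1)$. Let $\nu$ and $\nu_S$ be the laws of $B_0$ given $\cD'$ and given $(\cD',S)$. Then $\E\KL(\nu_S\|\nu)\le I(S;Y_\lambda)\le C\lambda N$.

Let $\ell(B)=\sum_\mu|h'^\mu(S-B)|^2$, summed over the reserved samples, and set
\[
\hat\nu(dB)=Z^{-1}e^{-\theta\ell(B)}\nu(dB).
\]
This probability measure depends only on the data, and not on $Y_\lambda$. Put $\varphi(B)=-\log\E_Xe^{-\theta\ell(B)}$, where the expectation is over the reserved inputs. By Jensen's inequality and then the Gibbs variational formula,
\begin{align*}
\E\int\varphi\,d\hat\nu&\le\E\log\int e^{\varphi-\theta\ell}d\nu-\E\log Z\le-\E\log Z\\
&\le\theta n'm'\,\E\|S-B_0\|^2+C\lambda N .
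\end{align*}
Use the mean of $\hat\nu$ as an estimator. Lemma~\ref{lem:tail} yields
\[
\limsup\cE_{\rm est}\le V((1-\varepsilon)\alpha,\Delta,\lambda)+C\sqrt\theta+C\lambda/(\theta\varepsilon).
\]
Let $\Delta,\lambda\to0$ and then $\theta,\varepsilon\to0$. By \eqref{eq:Vlim}, $\limsup\cE_{\rm est}\le e(\alpha)$.

\subsection{Softmax output: lower bound without noise}\label{sec:lower}

Let $\alpha<\alpha_c$, and use the unconditioned prior \eqref{eq:wishart}. We must show that exact labels are not appreciably more useful than slightly noisy ones. All entropies and informations below are conditional on the inputs.

The labels form a vector $y\in\R^M$, $M=nm'$, with coordinates $y_i=\Tr(Z_iS)$. The symmetric matrices $Z_i$ are determined by the tokens. They are centred and uncorrelated, and each has covariance $d^{-1}{\rm Id}$ for the Frobenius product. Let $J$ be the Jacobian of $W\mapsto y$, whose rows are $2Z_iW/\sqrt{rd}$. Put $R=(JJ^\top+\eta I)^{-1}$ for $\eta\in(0,1]$.

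\begin{lemma}\label{lem:jac}
For large $d$ and all $\eta\in(0,1]$, $\ \E\Tr(\eta R)\le CM\eta^{1/96}$.
\end{lemma}
\begin{proof}
Let $D_i$ be the squared distance from row $i$ of $J$ to the span of the other rows. Then $\eta R_{ii}\le\eta/(\eta+D_i)$, whose mean is at most $\sqrt\eta+\Prob(D_i\le\sqrt\eta)$. It suffices to show that $\Prob(D_i\le u)\le Cu^{1/48}$.

Choose $b_0<b_1<\min(1,\rho)$ with $1-(1-b_0)^2>\alpha$, and put $j_0=\lfloor b_0d\rfloor$, $j_1=\lfloor b_1d\rfloor$. Let $w_1\ge\dots\ge w_d$ be the eigenvalues of $WW^\top$, and set $\chi=w_{j_0}/r$. Let $W_1$ consist of the first $j_1$ rows of $W$. By interlacing and the inverse Wishart mean,
\[
(j_1-j_0)\,\E w_{j_0}^{-1}\le\E\Tr(W_1W_1^\top)^{-1}=\frac{j_1}{r-j_1-1}.
\]
So $\E\chi^{-1}\le C$. In an eigenbasis of $WW^\top$, every symmetric $Z$ satisfies
\[
\frac{4\|ZW\|_F^2}{rd}=\frac2{rd}\sum_{j,k}(w_j+w_k)Z_{jk}^2\ge\frac\chi d\|PZ\|_F^2 .
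\]
Here $P$ projects onto the entries with $\min(j,k)\le j_0$. Its rank is $(1-(1-b_0)^2+o(1))N$.

Choose two tokens $a\ne b$ in the sequence of $i$, such that $i$ is one of $aa,ab,bb$. Let $\mathcal V$ be spanned by the identity, the $Z_j$ of all other sequences, and the matrices $vx_c^\top+x_cv^\top$ with $v\in\R^d$ and $c\ne a,b$. It contains every $Z_j$ other than $Z_{aa},Z_{ab},Z_{bb}$, and $\dim\mathcal V\le M+Td+1$. Let $\Pi$ be the orthogonal projection onto ${\rm range}(P)\cap\mathcal V^\perp$. Since $T=o(d)$, its rank is at least $cd^2$. It is independent of $(x_a,x_b)$, and
\[
D_i\ge\chi\,\lambda_{\min}(\mathcal M),\qquad\mathcal M=\big(\Tr[Z_j\,\Pi(Z_{j'})]/d\big)_{j,j'\in\{aa,ab,bb\}} .
\]
Given $\Pi$, we have $\E\mathcal M=d^{-2}({\rm rank}\,\Pi)I_3\succeq cI_3$. The gradient of each entry in $(x_a,x_b)$ has second moment $O(1/d)$, so by the Poincar\'e inequality each entry has variance $O(1/d)$. Thus $\E\det\mathcal M\ge c$, while $\E\Tr\mathcal M\le C$.

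The Carbery--Wright inequality \cite{CW} states that a polynomial $f$ of degree at most $k$ in Gaussian variables satisfies $\Prob(|f|\le u\E|f|)\le Cku^{1/k}$. It applies to $\det\mathcal M$ with $k=12$. Since $\lambda_{\min}\ge\det/\Tr^2$,
\[
\Prob(D_i\le u)\le\Prob(\chi\le u^{1/4})+\Prob(\Tr\mathcal M\ge u^{-1/4})+\Prob(\det\mathcal M\le u^{1/4})\le Cu^{1/48}.\qedhere
\]
\end{proof}

Put $y^s=y+\sqrt s\,z$ with $z$ standard Gaussian.

\begin{lemma}\label{lem:noise}
For $\lambda,\Delta\in(0,1]$ and large $d$, $\ I(Y_\lambda;y)-I(Y_\lambda;y^\Delta)\le CN\Delta^{1/288}$.
\end{lemma}
\begin{proof}
Let $\mathcal J(s)$ be the mean Fisher information of $y^s$ given $Y_\lambda$. On the Gaussian space of $(W,z,\zeta)$, consider the vector field
\[
\mathbf v_i=\big(v_i,\ \eta Re_i/\sqrt s,\ -\sqrt{\lambda N}\,DS(v_i)\big),\qquad v_i=J^\top Re_i ,
\]
where $DS$ is the differential of $W\mapsto S$. Since $Jv_i+\eta Re_i=e_i$, this field moves $y^s$ in the direction $e_i$ and leaves $Y_\lambda$ fixed. By Gaussian integration by parts, the $i$-th score is, up to sign, a conditional expectation of $\mathbf v_i\cdot(W,z,\zeta)-\operatorname{div}\mathbf v_i$. The field depends only on $W$, so the usual $L^2$ bound for the Gaussian divergence gives
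\[
\mathcal J(s)\le\sum_i\E\big[|v_i|^2+\|\nabla v_i\|_F^2+\lambda N\|DS(v_i)\|^2\big]+s^{-1}\E\Tr(\eta^2R^2).
\]
We have $|v_i|^2\le1/\eta$ and $N\|DS(v)\|^2\le2\|W\|_\op^2|v|^2/r$. For the derivative in one coordinate of $W$,
\[
\partial(J^\top R)=(I-J^\top RJ)(\partial J)^\top R-J^\top R(\partial J)J^\top R ,
\]
which has Frobenius norm at most $2\|\partial J\|_F/\eta$. The sum of $\|\partial J\|_F^2$ over all coordinates is $4\sum_i\|Z_i\|_F^2/d$, with mean $O(M)$. Take $\eta=s^{1/3}$ and apply Lemma~\ref{lem:jac}. For $s\le1$,
\[
\mathcal J(s)\le CM\big(s^{-2/3}+s^{1/288-1}\big).
\]
For $0<\delta<\Delta$ we have $H(y^\delta)\le H(y^\Delta)$. De Bruijn's identity then gives
\[
I(Y_\lambda;y^\delta)-I(Y_\lambda;y^\Delta)\le H(y^\Delta\mid Y_\lambda)-H(y^\delta\mid Y_\lambda)=\frac12\int_\delta^\Delta\mathcal J(s)\,ds\le CN\Delta^{1/288}.
\]
Let $\delta\to0$ and use the lower semicontinuity of mutual information.
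\end{proof}

We have $I(S;Y_\lambda\mid y)=I(S;Y_\lambda)-I(Y_\lambda;y)$, and likewise for $y^\Delta$. By (F1) and Lemma~\ref{lem:noise},
\begin{align*}
\lambda\,\cE_{\rm est}\ge\tfrac2NI(S;Y_\lambda\mid y)&\ge\tfrac2NI(S;Y_\lambda\mid y^\Delta)-C\Delta^{1/288}\\
&\ge\lambda V(\alpha,\Delta,\lambda)-C\Delta^{1/288}-o(1).
\end{align*}
Divide by $\lambda$, and let $d\to\infty$, then $\Delta\to0$, then $\lambda\to0$. By \eqref{eq:Vlim}, $\liminf\cE_{\rm est}\ge e(\alpha)$. This completes the proof of Theorem~\ref{thm:soft}. \qed

\subsection{Proportional length: proof of Proposition~\ref{prop:sharp}}\label{sec:sharp}

Given $X$, choose coordinates in which the tokens span the first $T$ axes. The label depends on $S$ only through its upper left $T\times T$ block and its trace. Changing the sign of any later axis preserves these quantities and the prior. So every $S_{ij}$ with $i\ne j$ and $\max(i,j)>T$ has posterior mean zero. There are $d^2-T^2-O(d)$ such entries, each with second moment $1/d$. Hence $\liminf\cE_{\rm est}\ge1-\gamma^2$.

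It remains to show that $e(\alpha)<1-\alpha$ for $\alpha\in(0,1)$. This is clear if $\alpha\ge\alpha_c$. Otherwise, let $\hq$ solve the state equation. The density $p$ of Section~\ref{sec:state} has variance $1+\hq$. The free Cram\'er--Rao inequality \cite{Voi} states that $\Phi\ge1/(1+\hq)$, with equality only for a semicircle law. The third free cumulant of $p$ is nonzero, so the inequality is strict. Therefore
\[
e(\alpha)+\alpha=(1+\hq)\mmse(\hq)=\frac{(1+\hq)(1-\Phi)}{\hq}<1 .
\]
\qed

\end{document}
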